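# The Optimal Robustness of Affine Equivariant Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Phillips showed that, under mild conditions, breakdown points multiply when estimators are composed. For affine equivariant location estimators in $\mathbb R^d$ this is costly: under their definition one level achieves $1/(d+1)$, so the product for two levels is $1/(d+1)^2$. We determine how much of this loss can be avoided. If each group passes on $s\le d+1$ points, together with any amount of affine invariant information, then the optimal breakdown point of two levels is exactly $s/(d+1)^2$. For $L$ levels that pass on $s_1,\dots,s_{L-1}$ points, it is at most $s_1\cdots s_{L-1}/(d+1)^L$. Estimators that forward only some of their input points attain this bound up to a constant factor per level, and up to a factor $1-o(1)$ per level when $s_j=o(d)$. In contrast, passing on a location and a full scatter matrix never gives more than $2/(d+1)^2$.

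## 1 Introduction

Large data sets are often analyzed in stages. Each group of observations is reduced to a short report, and later stages see only the reports. Outliers concentrated in a few groups can then do more damage than they could do to the pooled data.

Tang and Phillips [16] quantified this through the *breakdown point*, the fraction of outliers that an estimator can absorb while staying bounded. They showed that the breakdown point of a composite estimator equals the product of the breakdown points of its levels under suitable conditions. They also gave examples, built from percentiles, that exceed the product. This raises the question of how robust the best composite estimator is.

We study that question for location estimators in $\mathbb R^d$ that are *affine equivariant*, meaning that they do not depend on the coordinate system. Write $D=d+1$ throughout. A centerpoint has breakdown point $1/D$ (compare [5]), and a centerpoint of centerpoints has $1/D^2$. Earlier work offers three ways to build the reports.

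- One can pass on one estimate per group, as in the remedian [15] and distributed robust learning [6]. The guarantee is the product above.
- Pilz and Schnider [14] find $s$ points such that a halfspace containing $j$ of them contains a $j/(sd+1)$ fraction of the data. A centerpoint of these reports is guaranteed a breakdown point of $s/((sd+1)D)$, which is below $1/(dD)$ for every $s$.
- Relative approximations for halfspaces [8] recover $\Omega(1/d)$, using $O(d^2\log d)$ points per group.

We know of no earlier construction that beats order $1/d^2$ with $O(d)$ points per group, and of no earlier upper bound in terms of $s$.

**The model.** We use the breakdown point of [16], which requires one bound over all data sets, including nearly degenerate ones. At a fixed sample in general position, values near $1/2$ are possible [12], and our results do not concern that notion. We also let estimators read their input as a list, whereas [16] uses multisets. Section 3.3 shows that this matters, and gives the two-level optimum for multisets when $s\le d$.

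### 1.1 Examples of Reports

**Representative readings.** A sensor takes many readings of $d$ quantities in unrelated units and forwards $s$ of those readings. Is a second reading worth sending? For large $d$ it nearly doubles the attainable breakdown point.

**Location and scatter.** Each site fits a robust center and covariance matrix, and a server combines the fits. This sends about $d^2/2$ numbers per site. For large $d$ it is worth no more than two well-chosen readings.

### 1.2 Main Results

Suppose there are $L$ levels, and level $j<L$ reports $s_j\le D$ points. Put
$$\beta^*=\frac{s_1s_2\cdots s_{L-1}}{D^L}.$$

- No affine equivariant composite estimator has breakdown point above $\beta^*$. This needs no continuity, and the reports may carry arbitrary affine invariant labels (Theorem 1, Section 2.2).
- For $L=2$, reports with labels attain $\beta^*=s/D^2$ for every $d$ and $s\le D$. With $n$ groups of size $k$, both divisible by $D$, the optimal number of tolerated outliers is exactly $snk/D^2-1$ (Theorem 2, Section 2.3).
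- For every $L$, forwarding input points without labels attains $64^{-(L-1)}\beta^*$. It attains $(1+\varepsilon)^{-(L-1)}\beta^*$ when all $s_j\le c(\varepsilon)D$ (Theorem 3, Section 2.4).
- Section 3 treats the necessary report size, location and scatter reports, and estimators that ignore order.

## 2 Robustness of Affine Equivariant Composition

### 2.1 Formal Definitions

**Composite estimators.** A *report of width $s$* is a tuple $(q_1,\dots,q_s;\tau)$ of points of $\mathbb R^d$ and a *label* $\tau$ from an arbitrary set. An invertible affine map acts on a report by moving the points and fixing the label. A data point is a report of width $s_0=1$ with no label.

A composite estimator $E$ consists of maps $E_1,\dots,E_L$. The map $E_j$ sends a list of $n_j$ reports from level $j-1$ to a report of width $s_j$, and commutes with invertible affine maps. It need only be defined on inputs that can occur. The last map returns one point, so $s_L=1$.

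Let $T_0$ be the identity, and let
$$T_j(X_1,\dots,X_{n_j})=E_j\big(T_{j-1}(X_1),\dots,T_{j-1}(X_{n_j})\big).$$
Then $E=T_L$ acts on lists of $N=n_1\cdots n_L$ points. For $L=2$ we write $k=n_1$, $n=n_2$ and $s=s_1$.

**Breakdown points.** We say that $E$ *tolerates $m$ outliers* if, for every bounded set $K$, it is bounded on the lists with at most $m$ entries outside $K$. The *finite sample breakdown point* $g_E$ is the largest such $m$, or $0$ if there is none. This restates the definition of [16] for $\mathbb R^d$.

The *breakdown point* is the limit of $g_E/N$ as all $n_j\to\infty$, with $d$ and the widths fixed. Our upper bounds hold for the upper limit, and our lower bounds for the lower limit.

**Dilated hulls.** For $P=(p_1,\dots,p_k)$ and $I\subseteq[k]$, let $P_I$ be the sublist indexed by $I$. For $G\ge1$ define
$$\operatorname{conv}_G(P)=\Big\{\sum_i\gamma_ip_i\;:\;\sum_i\gamma_i=1,\ \sum_i|\gamma_i|\le G\Big\}.$$
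This set is compact and convex, grows with $P$ and $G$, and commutes with affine maps. For $G=1$ it is the convex hull. If $K=-K$ is convex, then
$$P\subseteq K\quad\Longrightarrow\quad \operatorname{conv}_G(P)\subseteq GK.\tag{1}$$

By Helly's theorem, the sets $\operatorname{conv}_1(P_I)$ with $k-|I|<k/D$ have a common point. We call the centroid of their intersection, taken within its affine hull, *the centerpoint* of $P$. It is affine equivariant.

The *lift* of a point $p$ is $\hat p=(p,1)\in\mathbb R^D$. We will use the following classical fact several times.

**Lemma 1.** *Every finite list of vectors contains a basis of its span in which all vectors of the list have coordinates in $[-1,1]$.*

*Proof.* Choose a basis of maximum volume from the list. By Cramer's rule, the absolute value of each coordinate is the volume of another choice divided by the maximum. ∎

### 2.2 An Upper Bound for Any Number of Levels

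Fix affinely independent points $z_1,\dots,z_D$, with barycentric coordinates $\lambda_1,\dots,\lambda_D$. Every point $y$ has $\lambda_a(y)\ge1/D$ for some $a$. As in the classical bounds of [4, 12], we use the group action to force breakdown.

**Lemma 2.** *Let $E$ be affine equivariant. Suppose that for every $\varepsilon>0$ there are a list $X$ and an index $a$ with $\lambda_a(E(X))\ge1/D$, such that $|\lambda_a|\le\varepsilon$ at all but at most $m$ entries of $X$. Then $E$ does not tolerate $m$ outliers.*

*Proof.* Extend $\lambda_a$ to affine coordinates $(\lambda_a,h_2,\dots,h_d)$, and apply the map $(\lambda_a/\varepsilon,\sigma h_2,\dots,\sigma h_d)$. For small $\sigma>0$, at most $m$ entries land outside $[-1,1]^d$. The first coordinate of the estimate is at least $1/(D\varepsilon)$. ∎

**Theorem 1.** *Every composite estimator satisfies*
$$g_E\le\prod_{j=1}^L s_j\lceil n_j/D\rceil-1.$$
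*In particular, its breakdown point is at most $\beta^*$.*

*Proof.* Put $m_j=\prod_{i=1}^j s_i\lceil n_i/D\rceil$. For an affine function $h$, let $\|h\|=\max_a|h(z_a)|$, and let $\vec h$ be its linear part. We prove the following by induction on $j$.

> **Claim.** For every $\varepsilon\in(0,1)$ there is a list $X$ with this property. For every nonconstant affine $h$, some list $X'$ has $T_j(X')=T_j(X)$ and satisfies $|h|\le\varepsilon\|h\|$ at all but at most $m_j$ entries.

The case $j=0$ is trivial because $m_0=1$.

*The list $X$.* Let $j\ge1$ and $\delta=\varepsilon/(2D)$. Let $Y$ be the list given by the claim for $j-1$ and $\delta$. Put $S_a(x)=z_a+\rho x$. Choose $\rho>0$ so small that for every affine $f$, every $a$ and every entry $y$ of $Y$,
$$\|f\circ S_a\|\le2\|f\|,\qquad |f(S_ay)-f(z_a)|\le\delta\|f\|.\tag{2}$$
Form $X$ from $n_j$ blocks $S_aY$, using each $a$ at most $\lceil n_j/D\rceil$ times. Let $q_1,\dots,q_{s_j}$ be the points of $T_j(X)$.

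*A sparse substitute for $h$.* We may assume $\|h\|=1$. Put $\xi_a=(\lambda_a(q_b))_b\in\mathbb R^{s_j}$, so that $(h(q_b))_b=\sum_ah(z_a)\xi_a$. Lemma 1 gives a set $J\subseteq[D]$ with $|J|\le s_j$ and expansions $\xi_a=\sum_{c\in J}\gamma_{ac}\xi_c$ with $|\gamma_{ac}|\le1$. The function
$$f_0=\sum_{c\in J}\Big(\sum_ah(z_a)\gamma_{ac}\Big)\lambda_c$$
agrees with $h$ at every $q_b$, vanishes at $z_a$ for $a\notin J$, and has norm at most $D$.

Since $\vec h\ne0$, we can choose $\eta\in(0,\delta)$ so that $f=(1-\eta)f_0+\eta h$ is nonconstant. Then $f(q_b)=h(q_b)$ for all $b$, $\|f\|\le D$, and $|f(z_a)|\le\delta$ for $a\notin J$.

*Making $f$ small.* On a block $S_aY$ with $a\notin J$, (2) gives $|f|\le\delta+D\delta\le\varepsilon$. For $a\in J$, apply the induction hypothesis to $f\circ S_a$ to get a list $Y_a'$, and replace every block $S_aY$ by $S_aY_a'$. By equivariance, the block keeps its report. By (2), it has $|f|\le2D\delta=\varepsilon$ at all but at most $m_{j-1}$ entries.

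At most $s_j\lceil n_j/D\rceil$ blocks are replaced. So the new list $X''$ has $T_j(X'')=T_j(X)$, and $|f|\le\varepsilon$ at all but at most $m_j$ entries.

*Turning $f$ into $h$.* The hyperplane $\{u:\vec h(u)=1\}$ spans $\mathbb R^d$, so it contains a vector $u$ with $\vec f(u)\ne0$. Define
$$A(x)=x+(f(x)-h(x))\,u.$$
The linear part of $A$ has determinant $1+\vec f(u)-\vec h(u)\ne0$. Moreover, $A$ fixes every $q_b$, and $h\circ A=f$. Hence $X'=AX''$ proves the claim.

Finally take $j=L$, and choose $h=\lambda_a$ with $\lambda_a(E(X))\ge1/D$. Lemma 2, applied to $X'$, shows that $E$ does not tolerate $m_L$ outliers. ∎

*Remark 1.* With $L=1$, the theorem shows that the centerpoint is optimal. For larger $L$ it makes no assumption on the breakdown or onto-breakdown points of the separate levels, unlike the upper bound in [16].

### 2.3 The Exact Optimum for Two Levels

The first level will report a flat that meets the dilated hull of every large part of its group. Without dilation, this is the problem of finding deep flats [2, 13]. Dilation is harmless for breakdown, and it allows an exact answer.

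We use Forster's theorem [7]: *if $k\ge D$ and every $D$ of the vectors $v_1,\dots,v_k\in\mathbb R^D$ are linearly independent, then there is an invertible matrix $\Phi$ such that the unit vectors $u_i=\Phi v_i/|\Phi v_i|$ satisfy $\frac Dk\sum_iu_iu_i^{\mathsf T}=\mathrm{Id}$.* This position has been used to compute centerpoints [3, 18], and Klartag [10] combined it with random subspaces.

**Lemma 3.** *Let $k\ge D$ and $1\le s\le D$. There is $G=G(k,d)$ such that the following holds for every list $P$ of $k$ points. One can choose points $x_I\in\operatorname{conv}_G(P_I)$, for all $I\subseteq[k]$ with $k-|I|<sk/D$, that lie in a single flat of dimension at most $s-1$.*

*Proof.* First assume that every $D$ of the lifts $\hat p_i$ are independent. Forster's theorem gives unit vectors $u_i=w_i\Phi\hat p_i$ with $w_i>0$. Let $\omega$ be the vector with $\langle\omega,\Phi\hat p\rangle=1$ for all $p$. Then $\langle\omega,u_i\rangle=w_i$.

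Fix $I$ as in the statement, and let $Q=\frac Dk\sum_{i\in I}u_iu_i^{\mathsf T}$. The matrix $\mathrm{Id}-Q$ is positive semidefinite. By integrality, its trace is $D(k-|I|)/k\le s-1/k$. So at most $s-1$ of its eigenvalues exceed $1-1/(sk)$. Thus the eigenvectors of $Q$ with eigenvalue at least $1/(sk)$ span a space $U$ of dimension at least $D-s+1$. Each $y\in U$ with $|y|\le1$ has the form
$$y=Qv=\sum_{i\in I}\tfrac Dk\langle u_i,v\rangle u_i,\qquad |v|\le sk,$$
and the absolute values of these coefficients sum to at most $D^2k$.

Let $i^*\in I$ maximize $w_i$. Let $V_I$ be spanned by $u_{i^*}$ and a $(D-s)$-dimensional subspace of $U\cap u_{i^*}^\perp$. Then $\dim V_I=D-s+1$, and every unit vector $y\in V_I$ can be written as
$$y=\sum_{i\in I}c_iu_i,\qquad\sum_{i\in I}|c_i|\le1+D^2k.\tag{3}$$
Because $u_{i^*}\in V_I$, the projection of $\omega$ onto $V_I$ has length at least $w_{i^*}$.

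Choose $\eta=\eta(k,d)>0$ so that, in every dimension up to $D$, the first coordinate of a uniform unit vector has absolute value below $\eta$ with probability less than $2^{-k}$. Let $W$ be a uniformly random $s$-dimensional subspace of $\mathbb R^D$. Almost surely $W\cap V_I$ is a line. By rotation invariance, this line is uniformly distributed in $V_I$. A union bound therefore gives one $W$ such that, for every $I$, a unit vector $y\in W\cap V_I$ satisfies
$$|\langle\omega,y\rangle|\ge\eta\max_{i\in I}w_i.$$

With $c_i$ from (3), put $\gamma_i=c_iw_i/\langle\omega,y\rangle$ and $x_I=\sum_{i\in I}\gamma_ip_i$. Then $\sum\gamma_i=1$ and $\sum|\gamma_i|\le G:=(1+D^2k)/\eta$. All the lifts $\hat x_I$ lie in $\Phi^{-1}W$, so they have rank at most $s$, as required.

An arbitrary $P$ is a limit of lists of this kind. Since $G$ does not depend on the list, all the coefficient vectors converge along a subsequence. Having rank at most $s$ is preserved in the limit. ∎

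**Theorem 2.** *For $k\ge D$, $1\le s\le D$ and every $n$, there is a two-level composite estimator of width $s$ with*
$$g_E\ge\lceil snk/D^2\rceil-1.$$
*Hence the optimal breakdown point is $s/D^2$. If $D$ divides $n$ and $k$, the optimal value of $g_E$ is $snk/D^2-1$.*

*Proof.* *First level.* From each orbit of lists under invertible affine maps, choose one representative and apply Lemma 3 to it. Choose $q_1,\dots,q_s$ among the points $x_I$, with repetition allowed, so that they affinely span all the $x_I$. For the other lists $P$ in the orbit, define $x_I(P)$ and $q_b(P)$ by the same coefficients.

Let $E_1(P)$ consist of the points $q_b(P)$, with the orbit as label. This map is equivariant. Each $x_I(P)$ is an affine combination of the $q_b(P)$ whose coefficients depend only on the orbit. So the report determines every $x_I(P)$.

*Second level.* Let $m=\lceil snk/D^2\rceil-1$. Given $n$ reports, consider all sets $\operatorname{conv}_G(X_H)$, where $X$ is any data set producing these reports and $H\subseteq[nk]$ omits at most $m$ positions.

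Take any $D$ of these sets, possibly from different $X$. Together they omit at most $Dm<snk/D$ positions. So in some group they omit fewer than $sk/D$. Let $I$ be the remaining positions of that group. The point $x_I$ of that group is the same for all $D$ data sets, and it lies in all $D$ sets.

By Helly's theorem for compact convex sets, the whole family has a nonempty intersection. Let $E_2$ return its centroid. This map is equivariant, and the output lies in $\operatorname{conv}_G$ of any $nk-m$ entries of the true data. By (1), $E$ tolerates $m$ outliers. Theorem 1 gives optimality. ∎

*Remark 2.* The label records the entire affine shape of the group, so this estimator does not compress the data. It shows that the number of reported points determines the optimum when invariants are free. The next construction uses no labels.

### 2.4 Multi-level Composition by Selection

Call $s$ entries of a list $P$ of $k$ points, with repetition allowed, a *$\theta$-selection* if for every $I\subseteq[k]$,
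$$\#\{\text{selected entries outside }\operatorname{conv}_{D^2}(P_I)\}\le\theta D\,\frac{k-|I|}{k}.\tag{4}$$
Thus each selected point costs the adversary a further $1/(\theta D)$ fraction of the group. There is no additive error in (4). The next lemma obtains this from a guarantee at a single level of contamination.

**Lemma 4.** *Let $\eta>0$, and let $S$ be a list of $M$ entries of $P$. Suppose $\operatorname{conv}_{D^2}(P_I)$ contains at least $s$ entries of $S$ whenever $k-|I|\le\eta k$. Then some $s$ entries of $S$ form a $\theta$-selection with $\theta=M/(\eta D)$.*

*Proof.* While the surviving entries of $S$ violate (4) for some $I$, delete those outside $\operatorname{conv}_{D^2}(P_I)$. Each round deletes more than $M(k-|I|)/(\eta k)$ entries, so the process ends. At most $M$ entries are deleted, so the numbers $k-|I|$ sum to at most $\eta k$ over all rounds.

Let $I^*$ be the intersection of the sets used, or $[k]$ if there were none. Then $k-|I^*|\le\eta k$, so $\operatorname{conv}_{D^2}(P_{I^*})$ contains $s$ entries of $S$. None of them was deleted, and so they satisfy (4). ∎

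We find $S$ by double sampling [17] and sample compression [11]. For the sharp constant we first peel off disjoint bases, in the manner of robust coresets [1]. We then use one basis that holds few outliers, as Karger [9] does with spanning trees and cuts.

**Lemma 5.** *(a) For $1\le s\le D$, every list has a $64$-selection of size $s$.*

*(b) For every $\varepsilon>0$ there is $c(\varepsilon)>0$ such that, for $1\le s\le c(\varepsilon)D$, every list has a $(1+\varepsilon)$-selection of size $s$.*

*Proof of (a).* Let $M=32D$. By Lemma 4 with $\eta=1/2$, it suffices to find $S$ of length $M$ with at least $D$ entries in $\operatorname{conv}_D(P_I)$ whenever $|I|\ge k/2$. Suppose instead that every $S$ fails for some set $I=I(S)$.

Draw $S$ and $Y$ independently, each as $M$ independent uniform positions of $P$. With probability at least $1/2$, at least $16D$ positions of $Y$ lie in $I(S)$. In that case, apply Lemma 1 to their lifts and pad the basis to $D$ of these entries. We get $Z\subseteq[M]$ with $|Z|=D$ such that $K_Z=\operatorname{conv}_D(Y_Z)$ contains at least $15D$ further entries of $Y$. Also $K_Z\subseteq\operatorname{conv}_D(P_I)$, so $K_Z$ contains fewer than $D$ entries of $S$.

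Now fix $Z$ and condition on $Y_Z$. Let $\pi$ be the fraction of $P$ in $K_Z$. Let $U$ and $V$ count the further entries of $Y$, and the entries of $S$, that lie in $K_Z$. Then
$$\mathbb E\big[(3/2)^U(1/2)^V\big]=(1+\pi/2)^{M-D}(1-\pi/2)^M\le1.$$
By Markov's inequality, $\Pr[U\ge15D,\ V\le D]\le(2\cdot(2/3)^{15})^D$. There are at most $(32e)^D$ sets $Z$, and $64e(2/3)^{15}<0.4$. The total probability is below $1/2$, a contradiction. ∎

*Proof of (b).* Fix an integer $\ell\ge2$ with $(1+1/\ell)(1+2/\ell)\le1+\varepsilon$. Repeating all entries equally often changes neither hulls nor fractions, so assume that $(\ell+1)D$ divides $k$. Put
$$r=\ell s,\qquad M=(\ell+2)s,\qquad t=\frac{\ell k}{(\ell+1)D},\qquad x=\frac rD,\qquad\delta=x\ln^2(1/x),$$
and
$$\varphi(x)=(e/x)^2e^{-\frac12\ln^2(1/x)}+4(e/x)\,\delta^{1+1/\ell}.$$
Both $\delta$ and $\varphi(x)$ tend to $0$ as $x\to0$. Choose $c(\varepsilon)$ so that $s\le c(\varepsilon)D$ implies
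$$\ell x\le\tfrac12,\qquad\delta<1,\qquad\varphi(x)<(2e^{2\ell})^{-1}.\tag{5}$$
In particular $2\le r\le D/4$.

Call $I$ *large* if $k-|I|\le rt$. It suffices to find $S$ of length $M$ with at least $s$ entries in $\operatorname{conv}_{D^2}(P_I)$ for every large $I$. Indeed, Lemma 4 then gives $\theta=Mk/(rtD)=(1+1/\ell)(1+2/\ell)$.

*Step 1: peeling.* Apply Lemma 1 to the lifts, remove the basis found, and repeat until $t$ bases have been removed. This gives disjoint sets of positions $B_1,\dots,B_t$, each of size at most $D$. The remaining set $R$ has $|R|\ge k/(\ell+1)$. For each $j$, every lift from $R$ has coordinates in $[-1,1]$ in the basis $B_j$. A large set omits at most a fraction $rt/|R|\le\ell x$ of $R$.

*Step 2: a small family of hulls.* Draw $j$ uniformly from $[t]$. Independently, draw a list $Y$ of $D$ independent uniform positions of $R$. For $J\subseteq B_j$ and $Z\subseteq[D]$, both of size at most $r$, put
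$$K(J,Z)=\operatorname{conv}_{D^2}\big(P_{B_j\setminus J}\cup Y_Z\big).$$
There are at most $(e/x)^r$ choices for each of $J$ and $Z$.

For every $J$, some $K(J,Z)$ contains all of $Y$. To see this, write the lifts of $Y$ in the basis $B_j$, keep only the coordinates in $J$, and apply Lemma 1 to obtain $Z$. Each lift from $Y$ then agrees on $J$ with a combination of the lifts of $Y_Z$ with coefficients in $[-1,1]$. The difference is a combination of the lifts from $B_j\setminus J$, with coefficients of absolute value at most $1+r$. In total the absolute values sum to at most $r+D(1+r)\le D^2$. The coefficients sum to $1$, since every lift has last coordinate $1$.

Let $K_J$ be the first such $K(J,Z)$ in a fixed order of the sets $Z$.

*Step 3: a random list meets all these hulls.* Call a set *deficient* if it misses more than a fraction $\delta$ of $P_R$. Fix $j,J,Z$ and condition on $Y_Z$. If $K(J,Z)$ is deficient, it contains the rest of $Y$ with probability at most
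$$(1-\delta)^{D-r}\le e^{-\delta D/2}=e^{-\frac r2\ln^2(1/x)}.$$
So some $K_J$ is deficient with probability at most $\big((e/x)^2e^{-\frac12\ln^2(1/x)}\big)^r$.

Draw $S$ as $M$ independent uniform positions of $R$, independently of $j$ and $Y$. A set that is not deficient contains fewer than $s$ entries of $S$ with probability at most $2^M\delta^{M-s}\le(4\delta^{1+1/\ell})^r$.

Let $\mathcal B$ be the event that some $K_J$ contains fewer than $s$ entries of $S$. Once $j$ and $Y$ are fixed, there is only one set $K_J$ for each $J$. Hence
$$\Pr[\mathcal B]\le\big((e/x)^2e^{-\frac12\ln^2(1/x)}\big)^r+\big(4(e/x)\delta^{1+1/\ell}\big)^r\le\varphi(x)^r.\tag{6}$$

*Step 4: from these hulls to all large sets.* Suppose that every $S\in R^M$ has a large set $I$ for which $\operatorname{conv}_{D^2}(P_I)$ contains fewer than $s$ entries of $S$. Condition on $S$ and fix such an $I$.

The integers $|B_j\setminus I|$ have average at most $r$. So $|B_j\setminus I|\le r$ with probability at least $1/(r+1)\ge2^{-r}$. Independently, all positions of $Y$ lie in $I$ with probability at least $(1-\ell x)^D\ge e^{-2\ell r}$.

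If both happen, then $J=B_j\setminus I$ satisfies $K_J\subseteq\operatorname{conv}_{D^2}(P_I)$, so $\mathcal B$ occurs. Thus $\Pr[\mathcal B]\ge(2e^{2\ell})^{-r}$, which contradicts (5) and (6). ∎

**Theorem 3.** *Let $\theta=64$ and $s_1,\dots,s_{L-1}\le D$, or let $\theta=1+\varepsilon$ and $s_1,\dots,s_{L-1}\le c(\varepsilon)D$. For all $n_1,\dots,n_L$, there is a composite estimator without labels, in which each level $j<L$ forwards $s_j$ of its input points, that tolerates every*
$$m<\theta^{-(L-1)}\beta^*N.$$
*More precisely, if at most $m$ data points lie outside a convex set $K=-K$, then the output lies in $D^{2(L-1)}K$.*

*Proof.* For $j<L$, let $E_j$ concatenate its $n_js_{j-1}$ input points. It returns the $\theta$-selection of size $s_j$ whose positions come first lexicographically, which exists by Lemma 5. Invertible affine maps preserve (4), so $E_j$ is equivariant. Let $E_L$ return the centerpoint of its input points.

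Let $f_j$ be the fraction of all points reported at level $j$ that lie outside $D^{2j}K$. Then $f_0\le m/N$. In each application of $E_j$, take $I$ to be the positions of the inputs in $D^{2(j-1)}K$. Using (1) and (4), and averaging over the applications, we get
$$f_j\le\frac{\theta D}{s_j}f_{j-1}.$$
Hence $f_{L-1}<1/D$, and the centerpoint lies in $D^{2(L-1)}K$. ∎

*Remark 3.* Fix $L$, and let $d\to\infty$ with all $s_j=o(d)$. By Theorems 1 and 3, the optimal breakdown point is $(1-o(1))\beta^*$, with or without labels.

## 3 Applications

### 3.1 Application 1: Choosing the Report Size

The centerpoint need not be an entry of its list, but it satisfies (4) with $s=\theta=1$. So the proof of Theorem 3 shows that iterated centerpoints have breakdown point at least $D^{-L}$. By Theorem 1, no affine equivariant estimators with one-point reports do better.

Wider reports help in proportion to their width. With two levels, forwarding $d+1$ data points per group gives at least $1/(64D)$, within a constant factor of the pooled optimum. Conversely, a breakdown point of $\alpha/D$ requires $s\ge\alpha D$. So $\Theta(d)$ points per group are necessary and sufficient, compared with the $O(d^2\log d)$ supplied by relative approximations.

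### 3.2 Application 2: Location and Scatter

Let $E_1(P)$ consist of a point $\mu(P)$, a matrix $\Sigma(P)$ and an invariant label. Assume the usual equivariance: for invertible $A(x)=Bx+b$, we have $\mu(AP)=A\mu(P)$ and $\Sigma(AP)=B\Sigma(P)B^{\mathsf T}$.

**Proposition 1.** *If $E$ is an affine equivariant function of $n$ such reports, then $g_E<2\lceil n/D\rceil\lceil k/D\rceil$. Its breakdown point is therefore at most $2/D^2$.*

*Proof.* Let $P$ consist of the points $z_a$, each used at most $\lceil k/D\rceil$ times. Put $\mu=\mu(P)$, and choose $c$ with $\lambda_c(\mu)\ne0$. With indices modulo $D$, the map
$$x\mapsto z_a+\frac{\lambda_c(x)}{2\lambda_c(\mu)}(z_{a+1}-z_a)$$
sends everything into the line through $z_a$ and $z_{a+1}$. It sends $\mu$ to their midpoint, and every vertex other than $z_c$ to $z_a$.

Perturb this map slightly to an invertible one, and let $P_a$ be the image of $P$. Let $P_a'$ be the reflection of $P_a$ through $\mu(P_a)$. The two lists have the same report, and both lie arbitrarily close to the line. Apart from at most $\lceil k/D\rceil$ entries, $P_a$ lies near $z_a$ and $P_a'$ lies near $z_{a+1}$.

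Form a data set using each $P_a$ at most $\lceil n/D\rceil$ times, and choose $a$ so that the output has $\lambda_a\ge1/D$. Replace each copy of $P_a$ by $P_a'$. The output is unchanged. Now $|\lambda_a|\le\varepsilon$ except at up to $\lceil k/D\rceil$ entries in each copy of $P_{a-1}$ and $P_a'$. Apply Lemma 2. ∎

If singular scatter matrices are allowed, the constant $2$ is sharp as $d\to\infty$. An unordered pair $\{q_1,q_2\}$ is encoded by $\mu=(q_1+q_2)/2$ and $\Sigma=(q_1-q_2)(q_1-q_2)^{\mathsf T}$, so Theorem 3 applies with $s=2$.

### 3.3 Application 3: Estimators That Ignore Order

**Proposition 2.** *Let $L=2$ and $s\le d$. If the set of points reported by $E_1$ does not depend on the order of its input, then the breakdown point is at most $1/D^2$.*

*Proof.* Let $P$ contain $\lfloor k/D\rfloor$ copies of each $z_a$, with the remaining entries at their centroid $o$. Each permutation of the $z_a$ extends to an affine map that only reorders $P$. So the reported set is invariant under all these maps. Every point other than $o$ has an orbit of size at least $D>s$, so all reported points equal $o$. Thus any two invertible affine images of $P$ that send $o$ to the same point have the same report.

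For each $a$, use at most $\lceil n/D\rceil$ tiny copies of $P$ centered at $z_a$. Choose $a$ so that the output has $\lambda_a\ge1/D$. Replace the copies at $z_a$ by the image of $P$ under the map that sends $o$ to $z_a$ and fixes each $z_b$ with $b\ne a$. The output is unchanged, and $|\lambda_a|\le\varepsilon$ at all but at most $\lceil n/D\rceil(\lfloor k/D\rfloor+D)$ entries. Apply Lemma 2. ∎

So for deterministic estimators on multisets, the product $1/D^2$ stays optimal even with $d$ points per report. The gain in Theorems 2 and 3 needs a way to break symmetry. Any ordering serves, including a random one, because the guarantees hold for every list.

## 4 Discussion

A level that reports $s$ points multiplies the upper bound on the breakdown point by $s/(d+1)$. This is exact for two levels with labels, and asymptotically exact for any fixed number of levels when $s=o(d)$.

**Exact constants.** We have not shown that $\beta^*$ is attained exactly for all widths when $L\ge3$. Nor have we found the best constant for selections when $s$ is proportional to $d$. In these cases the gap is at most a factor of $64$ per level.

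**Displacement and computation.** The halfspace methods of [8, 14] keep the output in the convex hull of the inliers, while ours keep it in a dilation of that hull. We have not optimized the dilation or the very small constant $c(\varepsilon)$. The constructions prove existence, and we do not claim efficient algorithms.
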